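\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{B.\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\logit}{logit}

\title{\bf Distant Treatments as Negative Controls under Interference of Unbounded Range: Exact Identification and Minimax Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Treatments of distant units are natural negative controls for unmeasured network confounding. If interference decays with distance but never vanishes, none of them is valid, and the nearly valid ones are nearly irrelevant. We determine when they nevertheless identify causal effects. Under log-linear selection with known loadings, direct and spillover effects are identified if and only if a rank condition on the decay of the loadings holds. The network and the dependence of outcomes on the confounders are arbitrary, and no bridge function is assumed. For a latent field with power-law dependence, identification persists when every outcome depends on the confounders of all units. We then obtain minimax rates for a scalar, conditionally Gaussian confounder. If interference and loadings decay like $\gamma^s$ and $\rho^s$ with $\gamma<\rho$, confounding of polynomial degree $K$ gives the rate $n^{-\kappa^K/2+o(1)}$, where $\kappa=1-\log\rho/\log\gamma$. Unrestricted confounding gives a rate between logarithmic and polynomial, which we determine. With loadings $s^{-\alpha}$ in dimension $p$, the unrestricted rate is $n^{-1/(4\alpha-2p)+o(1)}$.
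\end{abstract}

\section{Introduction}

Observational network studies often rely on distant units to remove bias. Characteristics of friends of friends serve as instruments for peer effects \citep{bdf}. Variables attached to other units can also serve as negative controls for homophily and shared context \citep{egami}. Most recently, \citet{zfw} developed a Difference-in-Differences (DID) method in which the two negative controls can be the treatments of a unit's neighbors and of its non-neighbors. The appeal of this choice is that nothing has to be measured beyond the network, the treatments and the outcomes.

Two difficulties stand in its way. The first concerns validity. Proximal identification requires that the negative control exposure have no effect on the outcome \citep{miao,cui}. Models with endogenous peer effects instead satisfy approximate neighborhood interference (ANI), under which every treatment may affect every outcome, with a strength that decays in distance \citep{leung,ll}. \citet{zfw} use exact exclusion for identification and ANI for inference, but ANI does not make any treatment an excluded variable. The second difficulty concerns relevance. Moving the control farther away reduces its effect on the outcome, and it also reduces its association with the confounder. Since the bridge equation is an ill-posed inverse problem, even a very small violation of exclusion can produce a large bias.

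To our knowledge, earlier work does not resolve this conflict. The null-treatments approach of \citet{mhoz} requires many treatments to have exactly no effect. \citet{ps} and \citet{khot} treat spatial confounding together with interference confined to a given neighborhood. \citet{schnell}, \citet{guan}, \citet{tang} and \citet{huang} study identification or rates for a treatment coefficient under spatial confounding, without unknown interference of unbounded range. Methods for approximately valid instruments give sensitivity intervals in finite-dimensional models \citep{chr,ak}, and the nonparametric theory of many weak instruments takes them to be valid \citep{vdl}.

Our first contribution is an exact identification criterion that uses no valid negative control. We assume that the confounders enter the conditional log odds of each treatment linearly, and we call the coefficients loadings. Theorem 1 shows that identification fails only if some linear combination of the confounders loads on the treatment of interest and has loadings that decay as fast as interference. This obstruction is already present when outcomes are linear in the confounders, so allowing arbitrary dependence on them does not move the threshold. The reason is that a bias invisible in the data has a derivative that is again invisible, so one negative control argument can be repeated indefinitely. Theorem 2 extends the argument to outcomes that depend on an entire latent field.

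Our second contribution is to find what this repetition costs. With exponentially decaying loadings, each additional degree of nonlinearity multiplies the exponent of the minimax rate by a constant $\kappa<1$ (Theorem 3). The optimal estimator uses negative controls at geometrically spaced distances. With power-law loadings, a polynomial rate is attainable with no restriction on the form of confounding (Theorem 4). In both cases root-$n$ estimation over the nonparametric class is impossible, whichever learner is used for the nuisance functions.

Section 2 gives the model and the identification results. Section 3 constructs the estimators and states the rates, and Section 4 concludes. Proofs are in the Supplementary Material.

\section{Setup and Identification}

\subsection{Setup}

Let $V$ be a countably infinite population linked by a connected network in which each unit has finitely many neighbors. Write $\ell(i,k)$ for path distance and $N(i,s)=\{k:\ell(i,k)\le s\}$. We condition throughout on the network and on observed covariates. The treatment vector is $\D\in\Omega=\{0,1\}^V$, and $\e_a$ is the $a$th unit vector. Nobody is treated in period $0$ and there is no anticipation. The potential trend is $\Delta Y_i(\dd)=Y_{i1}(\dd)-Y_{i0}$, and we observe $\Delta Y_i=\Delta Y_i(\D)$.

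Fix units $i$ and $a$ and a nonempty event $\cE\subset\{\dd:d_a=1\}$ that depends on finitely many treatments. The estimand is
\begin{equation}\label{tau}
\tau_i=E[\Delta Y_i(\D)-\Delta Y_i(\D-\e_a)\mid \D\in\cE].
\end{equation}
If $a=i$ and $\cE$ fixes the value of an exposure mapping, \eqref{tau} is a summand of the average direct effect on the treated of \citet{zfw}. If $a\ne i$ and $\cE=\{d_a=1\}$, it is a summand of their average indirect effect.

Let $U_i\in\R^m$ collect the unmeasured variables that enter the trend of unit $i$. They may belong to $i$, to its neighbors or to a shared context, and the vectors of different units may overlap.

\begin{assumption}[Latent parallel trends]\label{a1}
$\Delta Y_i(\dd)=y_i(\dd,U_i,\eta)$ for a measurable $y_i$ and noise $\eta$ independent of $(\D,(U_j)_{j\in V})$. The terms in \eqref{tau} are integrable, and $\mu_i(\dd,u)=E\,y_i(\dd,u,\eta)$ exists.
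\end{assumption}

\begin{assumption}[ANI]\label{a2}
For a given positive sequence $\theta_s\downarrow0$ and some $M<\infty$, we have $|\mu_i|\le M$ and $|\mu_i(\dd,u)-\mu_i(\dd',u)|\le M\theta_s$ whenever $\dd$ and $\dd'$ agree on $N(i,s)$.
\end{assumption}

Assumption \ref{a1} is a structural version of the latent parallel trends condition of \citet{zfw}. Assumption \ref{a2} restricts only mean outcomes. Like the condition of \citet{ll}, it is uniform over treatment vectors, whereas that of \citet{zfw} averages over them. The function $\mu_i$ need only be measurable in $u$, and confounders may modify all effects.

\begin{assumption}[Overlap and log-linear selection]\label{a3}
(a) $P(D_k=1\mid\D_{-k})$ is bounded away from $0$ and $1$, uniformly in $k$.
(b) There are loadings $v_{ik}\in\R^m$ with $\sum_k|v_{ik}|<\infty$ such that $U_i$ given $\D=\dd$ has law $P_{r_i(\dd)}$, where
\[
r_i(\dd)=\sum_k v_{ik}d_k,\qquad P_x(du)=e^{x^{\top}u}\,\nu(du)/Z(x),
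\]
and $\nu$ is a measure with $0<Z(x)=\int e^{x^\top u}\nu(du)<\infty$ for all $x$.
\end{assumption}

On a finite network, Bayes' rule shows that part (b) amounts to
\[
\logit P(D_k=1\mid \D_{-k},U_i)=g_k(\D_{-k})+v_{ik}^\top U_i
\]
with unrestricted functions $g_k$. This is the logistic form used by \citet{rosenbaum}, with peer effects in selection allowed. The measure $\nu$ is unknown. The next example shows how the loadings can be read from the treatments.

\begin{example}[Logistic assignment on a latent field]\label{ex}
On a finite network, let $\Sigma$ be positive definite and let the latent field $\Xi$ have density proportional to $e^{-\xi^\top\Sigma^{-1}\xi/2}\prod_k(1+e^{b'_k+\xi_k})$. Given $\Xi$, let treatments be independent with log odds $b'_k+\Xi_k$. Completing the square (the Hubbard--Stratonovich identity) gives, with $b_k=b'_k+\Sigma_{kk}/2$,
\begin{equation}\label{hs}
\Xi\mid\D\sim N(\Sigma\D,\Sigma),\qquad
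\logit P(D_k=1\mid\D_{-k})=b_k+\sum_{l\ne k}\Sigma_{kl}D_l .
\end{equation}
Thus $\D$ follows the autologistic model of \citet{besag}. On an infinite network we take \eqref{hs} as the definition, with $b_k$ and $\sum_l|\Sigma_{kl}|$ bounded.

If the trend depends on $\Xi_S$ for a finite set $S$, then $U_i=\Sigma_{SS}^{-1}\Xi_S$ has loadings $v_{ik}=(\Sigma_{jk})_{j\in S}$. For $k\notin S$ these are conditional log odds ratios between observed treatments. For $k\in S$ one also needs $\Sigma_{kk}$, which a parametric kernel without a nugget supplies.
\end{example}

\subsection{Identification challenge}

Define $H_i(\dd,x)=\int\mu_i(\dd,u)P_x(du)$. Its first argument carries the causal effect of treatment, and its second carries selection. The data reveal the regression
\begin{equation}\label{reg}
F_i(\dd):=H_i(\dd,r_i(\dd))=E[\Delta Y_i\mid\D=\dd],
\end{equation}
whereas
\begin{equation}\label{target}
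\tau_i=E[F_i(\D)-H_i(\D-\e_a,r_i(\D))\mid\D\in\cE].
\end{equation}
We therefore need $H_i(\dd,r_i(\dd)+v_{ia})$, which requires moving the second argument while the first stays fixed. Changing any treatment moves both. Changes beyond distance $s$ have a causal effect of order $\theta_s$, and they shift $r_i$ by an amount that also tends to zero. The shift $v_{ia}$ that we need does not shrink with $s$.

\subsection{Identification with distant treatments}

The directions in which selection is as local as interference form the subspace
\[
\mathcal C_i=\Big\{c\in\R^m:\ \sum_{k\notin N(i,s)}|c^\top v_{ik}|=O(\theta_s)\Big\}.
\]

\begin{theorem}\label{t1}
Fix $(\theta_s)$ and the loadings, and consider models satisfying Assumptions \ref{a1}--\ref{a3}.

(a) Suppose that
\begin{equation}\label{rank}
c^\top v_{ia}=0\quad\text{for every }c\in\mathcal C_i .
\end{equation}
Then any two models with the same law of $(\D,\Delta Y_i)$ have the same $\tau_i$. This remains true if the loadings of the second model are altered at finitely many units $k\ne a$.

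(b) Suppose that \eqref{rank} fails. Take any law of $(\D,U_i)$ satisfying Assumption \ref{a3} for which $\nu$ has, on some ball, a Lebesgue density bounded away from zero. Then there are two models with this law and the same law of $(\D,\Delta Y_i)$, one with $\tau_i=0$ and one with $\tau_i\neq0$.
\end{theorem}

The proof is in Appendix A.1. For a scalar confounder with $v_{ia}\ne0$, the criterion reads
\[
\sup_s\ \theta_s^{-1}\sum_{k\notin N(i,s)}|v_{ik}|=\infty .
\]
The ratio may diverge arbitrarily slowly, and only along a subsequence.

The relevant association is conditional on the other treatments. In Example \ref{ex}, suppose that $\Sigma$ has finite range. Distant treatments are then typically still correlated with $U_i$, so they look like relevant negative controls. Yet $\mathcal C_i=\R^m$, and no effect with $v_{ia}\neq0$ is identified.

\subsection{Confounding by the entire latent field}

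\citet{zfw} let each outcome depend on the confounders of all units. We now allow this too, so that confounding and interference both have unknown form and unbounded range.

\begin{theorem}\label{t2}
Let $V=\mathbb Z^p$ with nearest-neighbor links, and let \eqref{hs} hold with
\[
\Sigma_{jk}=\lambda(1+|j-k|^2)^{-\alpha/2},\qquad \lambda>0,\quad\alpha>p .
\]
Let Assumption \ref{a1} hold with $U_i=\Xi$. Suppose that $\mu_i$ is bounded and that, for some $M<\infty$ and $\gamma<1$, $|\mu_i(\dd,u)-\mu_i(\dd',u')|\le M\gamma^s$ whenever $(\dd,u)$ and $(\dd',u')$ agree on $N(i,s)$. Then the law of $(\D,\Delta Y_i)$ determines $\tau_i$ for every $a$ and $\cE$. None of $b,\lambda,\alpha,M,\gamma$ needs to be known.
\end{theorem}

Near unit $i$, a remote treatment shifts the field by an almost constant amount, with successively smaller linear, quadratic and higher corrections. The proof in Appendix A.2 extracts these directions one at a time.

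\section{Estimation and Minimax Rates}

\subsection{Sampling model}

We observe one realization of $\D$ and the trends of a set $N_n$ of $n$ units. For each $i\in N_n$, the unit $a=a(i)$ lies in $N(i,s_0)$ and the event $\cE_i$ depends only on treatments in $N(i,s_0)$, where $s_0$ is fixed. The target is $\bar\tau_n=n^{-1}\sum_{i\in N_n}\tau_i$.

\begin{assumption}[Design]\label{a4}
The following hold uniformly over units.

(a) $|N(i,s)|\asymp s^p$ for $s\ge1$, where $p\ge1$.

(b) $U_i=r_i(\D)+G_i$ is scalar. The field $G$ is centered Gaussian and independent of $\D$, with $\Var G_i=1$ and $\sup_i\sum_j|\Cov(G_i,G_j)|<\infty$.

(c) $\logit P(D_k=1\mid\D_{-k})=b_k+\sum_lJ_{kl}D_l$, where $b$ is bounded, $J$ is symmetric with zero diagonal, and $\sup_k\sum_l|J_{kl}|<4$.

(d) The loadings are positive and either \emph{exponential}, $v_{ik}\asymp\rho^{\ell(i,k)}$ with $0<\rho<1$, or \emph{power-law}, $v_{ik}\asymp(1+\ell(i,k))^{-\alpha}$ with $\alpha>p$.
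\end{assumption}

Parts (b) and (c) hold in Example \ref{ex} with $U_i=\Xi_i/\Sigma_{ii}^{1/2}$, provided that the diagonal of $\Sigma$ is constant and its off-diagonal absolute row sums are uniformly below $4$. We treat $b$, $J$, the loadings and the ANI rate as known.

Fix $\gamma\in(0,1)$. In the nonparametric class $\cM_\infty$, each $\mu_i$ satisfies Assumption \ref{a2} with $M=1$ and $\theta_s=\gamma^s$. In the polynomial class $\cM_K$, $K\ge1$, we have $\mu_i(\dd,u)=\sum_{j=0}^K\beta_{ij}(\dd)u^j$, and each coefficient $\beta_{ij}$ satisfies those bounds. The functions may differ arbitrarily across units. In both classes Assumption \ref{a1} holds, and the covariance matrix of $(\Delta Y_i)_{i\in N_n}$ given $\D$ has operator norm at most $2$. The minimax risk is
\[
R_n(\cM)=\inf_{\hat\tau}\ \sup_{\cM}\ E|\hat\tau-\bar\tau_n| .
\]

\subsection{Weighted difference-in-differences estimators}

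We drop the index $i$ where possible and set $\delta=v_{ia}$, $\epsilon=n^{-1/2}$ and $L=\log(1/\epsilon)$. Let
\[
\omega(\dd)=\mathbf 1\{d_a=0,\ \dd+\e_a\in\cE\}\exp\Big(b_a+\sum_lJ_{al}d_l\Big).
\]
By \eqref{target} and Assumption \ref{a4}(c),
\[
P(\cE)\,\tau_i=E[\mathbf 1_{\cE}(\D)\Delta Y_i]-E[\omega(\D)H(\D,r(\D)+\delta)] .
\]
We choose a finite set $S$ of distant units and approximate $H(\dd,r(\dd)+\delta)$ by a linear rule $\Lambda F(\dd)=\sum_{z\in\{0,1\}^S}\Lambda(\dd,z)F(z,\dd_{-S})$. Write $P(\cdot\mid\dd_{-S})$ for the conditional law of $\D_S$. The weight
\begin{equation}\label{q}
q_i(\dd)=\sum_{y\in\{0,1\}^S}\frac{P(y\mid\dd_{-S})}{P(\dd_S\mid\dd_{-S})}\,\omega(y,\dd_{-S})\,\Lambda\big((y,\dd_{-S}),\dd_S\big)
\end{equation}
satisfies $E[q_i(\D)\Delta Y_i]=E[\omega(\D)\Lambda F(\D)]$. It acts as an approximate treatment bridge, and the estimator is
\begin{equation}\label{est}
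\hat\tau=\frac1n\sum_{i\in N_n}\frac{\mathbf 1_{\cE_i}(\D)-q_i(\D)}{P(\cE_i)}\,\Delta Y_i .
\end{equation}
No outcome regression is fitted. Since $P(\cE_i)$ is bounded below by overlap,
\begin{equation}\label{bias}
|E\hat\tau-\bar\tau_n|\le C\max_i\sup_{\dd}|\Lambda F(\dd)-H(\dd,r(\dd)+\delta)| .
\end{equation}
It remains to choose $S$ and $\Lambda$. Let $T(\dd)=\sum_{k\in S}v_{ik}d_k$, and let $\dd^\circ$ be $\dd$ with the coordinates in $S$ set to zero. Let $\nabla_kf(\dd)$ be the value of $f$ at $d_k=1$ minus its value at $d_k=0$.

\paragraph{Exponential loadings.}
Suppose that $\gamma<\rho$, and put $\kappa=1-\log\rho/\log\gamma\in(0,1)$. Take $S=\{k_1,\dots,k_K\}$ with
\[
\ell(i,k_j)=s_j:=\lceil\kappa^{j-1}L/\log(1/\gamma)\rceil,\qquad h_j:=v_{ik_j}.
\]
The Abel--Goncharov polynomials \citep{gon} are defined by $Q_0=1$ and
\[
Q_j(x;z_0,\dots,z_{j-1})=\int_{z_0}^xQ_{j-1}(t;z_1,\dots,z_{j-1})\,dt .
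\]
Let $Z_0=0$, and let $Z_1,\dots,Z_K$ be independent, with $Z_j$ distributed as a sum of independent uniform variables on $[0,h_1],\dots,[0,h_j]$. With $c_j(x)=EQ_j(x;Z_0,\dots,Z_{j-1})$, define
\begin{equation}\label{rule1}
\Lambda F(\dd)=\sum_{j=0}^Kc_j(\delta+T(\dd))\,\frac{\nabla_{k_j}\cdots\nabla_{k_1}F(\dd^\circ)}{h_1\cdots h_j}.
\end{equation}
The farthest control yields the first derivative of $H$ in $x$. That derivative is known less precisely than $F$, so the next difference can use a closer control, which is stronger and less valid.

\paragraph{Power-law loadings.}
Put $s=\lceil L/\log(1/\gamma)\rceil$ and $S=N(i,As)\setminus N(i,s)$, where the constant $A$ is large enough that $|S|\ge s^p$. Let $\mathcal K$ be the reproducing kernel of the polynomials of degree at most $K$ under the law of $T(\D)$ given $\D_{-S}=\dd_{-S}$. Define
\begin{equation}\label{rule2}
\Lambda F(\dd)=E\big[\mathcal K\big(\delta+T(\dd),T(\D)\big)F(\D)\mid\D_{-S}=\dd_{-S}\big].
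\end{equation}
This is least-squares polynomial extrapolation, a standard tool for analytic functions \citep{dt}.

\subsection{Minimax rates}

\begin{theorem}\label{t3}
Let Assumption \ref{a4} hold with exponential loadings.

(a) If $\rho<\gamma$, then $R_n(\cM_K)$ and $R_n(\cM_\infty)$ are bounded away from zero.

(b) If $\gamma<\rho$, then $R_n(\cM_K)=n^{-\kappa^K/2+o(1)}$ for every fixed $K\ge1$, and
\[
R_n(\cM_\infty)=\exp\Big\{-(1+o(1))\,\frac{\log\log n\cdot\log\log\log n}{2\log(1/\kappa)}\Big\}.
\]
The estimator \eqref{est} with rule \eqref{rule1} attains these rates. For $\cM_\infty$, take the largest $K$ with $\kappa^KL\ge(\log L)^2$.
\end{theorem}

For example, if $\gamma=1/4$ and $\rho=1/2$, the exponent is $1/4$ under linear confounding and $1/8$ under quadratic confounding. The nonparametric rate is slower than every power of $n$ and faster than every power of $\log n$.

\begin{theorem}\label{t4}
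Let Assumption \ref{a4} hold with power-law loadings. For every $\gamma\in(0,1)$,
\[
R_n(\cM_\infty)=n^{-1/(4\alpha-2p)+o(1)} .
\]
The estimator \eqref{est} with rule \eqref{rule2} attains this rate when $K$ is the largest integer with $s^{(p/2-\alpha)K}\ge\epsilon$.
\end{theorem}

The proofs are in Appendices A.3 and A.4. The lower bounds hold for each design satisfying Assumption \ref{a4}, so they also apply when the design must be estimated. They do not conflict with the root-$n$ theory of \citet{zfw}, which assumes an exactly valid negative control exposure. They show that ANI cannot replace that assumption without a loss in rate.

\section{Conclusion}

Under log-linear selection, distant treatments can remove confounding of unknown form even though each of them affects the outcome. What they need is a conditional association with the confounders that outlasts interference. Nonlinear confounding leaves this threshold unchanged but can reduce precision sharply.

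Our rates concern a scalar, conditionally Gaussian confounder, a known design and networks of polynomial growth. We have not analyzed estimation of the design from finitely many treatments. Rates in the setting of Theorem 2, and identification without log-linear selection, remain open.

\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

\section*{A Proofs}

Positive constants $c,C$ may change from line to line. In A.3, A.4 and Appendix B they do not depend on $n$, $i$ or $\dd$, and for the class $\cM_\infty$ they do not depend on $K$.

\subsection*{A.1 Proof of Theorem 1}

\emph{Part (a).} Let $\cH$ be the vector space of functions $H(\dd,x)$ that are real-analytic in $x\in\R^m$ and have the following property. Every partial derivative in $x$, including $H$ itself, satisfies the two bounds of Assumption \ref{a2} with a constant that is uniform over $x$ in any given compact set. This space is closed under differentiation and translation in $x$.

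Each model's $H_i$ belongs to $\cH$. Indeed, it is a ratio of entire functions whose denominator is positive on $\R^m$, and $\int|\partial_x^\beta\{e^{x^\top u}/Z(x)\}|\,\nu(du)$ is locally bounded for each multi-index $\beta$. Define
\begin{align*}
\cN&=\{H\in\cH:\ H(\dd,r(\dd))=0\text{ for all }\dd\},\\
\mathcal W&=\{w\in\R^m:\ H(\cdot,\cdot+tw)\in\cN\text{ for all }H\in\cN,\ t\in\R\}.
\end{align*}
Composing translations shows that $\mathcal W$ is a subspace. Let $\Pi$ be the orthogonal projection onto $\mathcal W^\perp$, and put $t_s=\sum_{k\notin N(i,s)}|\Pi v_{ik}|$. We claim that $t_s=O(\theta_s)$.

Suppose instead that $t_s/\theta_s\to\infty$ along a subsequence. By selecting the vectors that have a common sign in a suitable coordinate, we find finite sets $S_s$, disjoint from $N(i,s)$, such that $w_s=\sum_{k\in S_s}\Pi v_{ik}$ satisfies $|w_s|\ge t_s/(4m)$. Then $w_s\to0$, and along a further subsequence $w_s/|w_s|$ converges to a unit vector $w\in\mathcal W^\perp$.

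Take any $H\in\cN$ and any $\dd$. Let $\dd^0$ and $\dd^1$ equal $\dd$ off $S_s$, and equal $0$ and $1$ respectively on $S_s$. Since $r(\dd^1)-r(\dd^0)-w_s\in\mathcal W$,
\[
H(\dd^1,r(\dd^0)+w_s)=0=H(\dd^0,r(\dd^0)).
\]
Both vectors agree with $\dd$ on $N(i,s)$, so
\[
|H(\dd,r(\dd^0)+w_s)-H(\dd,r(\dd^0))|\le C\theta_s .
\]
Divide by $|w_s|$ and use $r(\dd^0)\to r(\dd)$. This gives $\partial_wH(\dd,r(\dd))=0$.

The vector $w$ depends on neither $H$ nor $\dd$, so $\partial_w\cN\subset\cN$. By induction, $\partial_w^jH\in\cN$ for all $j$. Analyticity gives $H(\dd,r(\dd)+tw)=0$ for all $t$, as in the usual completeness argument for exponential families \citep{np}. Thus $w\in\mathcal W$, a contradiction, and the claim follows.

The claim gives $\mathcal W^\perp\subset\mathcal C_i$, so \eqref{rank} implies $v_{ia}\in\mathcal W$. Now take two models with the same observed law and functions $H_i,H_i'$. The second has index $r+f$, where $f$ depends on finitely many treatments and not on $d_a$. Then
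\[
H(\dd,x)=H_i(\dd,x)-H_i'(\dd,x+f(\dd))
\]
lies in $\cH$. By \eqref{reg}, $H(\dd,r(\dd))$ vanishes almost surely. It is continuous in the product topology, and overlap gives $\D$ full support, so $H\in\cN$. Hence $H(\dd,r(\dd)+v_{ia})=0$ for all $\dd$. By \eqref{target} the two effects coincide.

\emph{Part (b).} Choose a unit vector $c\in\mathcal C_i$ with $c^\top v_{ia}\ne0$. Let $f$ be the density of $\nu$ on the given ball, and let $\chi\ge0$ be a nonzero smooth function with compact support in its interior. Put
\[
\phi(\dd,u)=A\exp\{-(c^\top r(\dd))(c^\top u)\}\,\partial_c\chi(u)/f(u)
\]
on the ball and $\phi=0$ elsewhere, with $A>0$ so small that $|\phi|\le1$. Since $c\in\mathcal C_i$, $\phi$ satisfies Assumption \ref{a2}. With $r_\perp=r-cc^\top r$, integration by parts gives
\[
\int\phi(\dd,u)P_{r(\dd)+w}(du)=-\frac{A\,c^\top w}{Z(r(\dd)+w)}\int e^{(r_\perp(\dd)+w)^\top u}\chi(u)\,du .
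\]
This is zero at $w=0$. At $w=v_{ia}$ it is nonzero, with a sign that does not depend on $\dd$.

Let $\eta$ be uniform on $[-1,1]$ and $y_i=\operatorname{sign}(\mu_i(\dd,u)-\eta)$, with either $\mu_i=0$ or $\mu_i=\phi$. In both models $\Delta Y_i$ is a fair sign independent of $\D$. By \eqref{target}, $\tau_i$ vanishes in the first model and not in the second. \qed

\subsection*{A.2 Proof of Theorem 2}

Take $i=0$. The law of $\D$ determines the off-diagonal entries of $\Sigma$, hence $\lambda$, $\alpha$ and $\Sigma$. Write $\Xi=\Sigma\D+G$ with $G\sim N(0,\Sigma)$ independent of $\D$. Then \eqref{reg} and \eqref{target} hold with $r(\dd)=\Sigma\dd$ and $H_i(\dd,x)=E\mu_i(\dd,x+G)$.

\emph{Step 1: a class closed under differentiation.} Let $\mathcal X$ be the set of $x\in\R^V$ for which $\|x\|_N=\sup_j|x_j|(1+|j|)^{-N}$ is finite for some $N$. Let $\cH$ consist of the sums $H=\sum_{s\ge0}H^{(s)}$ such that:
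\begin{itemize}
\item $H^{(s)}$ depends only on the coordinates of $(\dd,x)$ in $N(0,s)$ and is smooth in $x$;
\item for some $\gamma_1<1$ and every $q\ge0$, all partial derivatives of $H^{(s)}$ of order $q$ are bounded by $C_q\gamma_1^s$.
\end{itemize}
For $H\in\cH$, the derivative in directions $w_1,\dots,w_q$ is bounded by $C_{q,N}\prod_l\|w_l\|_N$, and $\partial H/\partial x_j$ decays exponentially in $|j|$. Increasing $\gamma_1$ absorbs polynomial factors, so $\partial_w\cH\subset\cH$ for $w\in\mathcal X$.

We check that $H_i\in\cH$. The kernel of $\Sigma$ is a summable positive mixture of Gaussian kernels. Its Fourier series is continuous and, by Poisson summation, positive. Hence $\Sigma\succeq cI$. Setting $(\dd,u)$ to zero outside successive balls and telescoping gives $\mu_i=\sum_s\mu^{(s)}$, where $\mu^{(s)}$ depends only on $N(0,s)$ and $|\mu^{(s)}|\le C\gamma^s$. On $N(0,s)$, $G$ has an independent $N(0,cI)$ summand. Differentiating its density gives the required bounds.

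Let $\cN=\{H\in\cH:H(\dd,\Sigma\dd)=0\text{ for all }\dd\}$, and define the subspace $\mathcal W=\{w\in\mathcal X:\partial_w\cN\subset\cN\}$.

\emph{Step 2: $\mathcal W$ contains all polynomials in $j$.} Suppose that it contains those of degree less than $l$, where $l\ge0$. Fix a unit vector $\zeta\in\R^p$, and let $|k|\to\infty$ with $k/|k|\to\zeta$. Let $\pi_k$ be the Taylor polynomial of $j\mapsto\Sigma_{jk}$ at $0$ of degree $l-1$, with $\pi_k=0$ if $l=0$. Write
\[
\Sigma_{\cdot k}=\pi_k+|k|^{-\alpha-l}w_k,\qquad
w_\zeta(j)=\frac{\lambda}{l!}\,(j\cdot\partial_z)^l|z|^{-\alpha}\Big|_{z=-\zeta}.
\]
With $N=\alpha+2l+1$, we have $\|\pi_k\|_N=O(|k|^{-\alpha})$ and $\|w_k-w_\zeta\|_N\to0$. For $|j|\le|k|/2$, the latter follows because the Taylor remainder after degree $l$ is $O(|j|^{l+1}|k|^{-\alpha-l-1})$. For $|j|>|k|/2$, it follows from $|w_k(j)|+|w_\zeta(j)|\le C(1+|j|)^{\alpha+2l}$.

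Take $H\in\cN$ and any $\dd$, and let $\dd^0$ be $\dd$ with $d_k=0$. Changing coordinate $k$ in the first argument of $H$ has an exponentially small effect. Hence
\begin{align*}
0&=H(\dd^0+\e_k,\Sigma\dd^0+\Sigma_{\cdot k})\\
&=H(\dd^0,\Sigma\dd^0+\pi_k)+|k|^{-\alpha-l}\{\partial_{w_\zeta}H(\dd,\Sigma\dd)+o(1)\}.
\end{align*}
Since $\pi_k\in\mathcal W$, the function $t\mapsto H(\dd^0,\Sigma\dd^0+t\pi_k)$ and all its derivatives vanish at $0$. The first term on the right is therefore $O(\|\pi_k\|_N^q)=O(|k|^{-q\alpha})$ for every $q$. It follows that $\partial_{w_\zeta}H(\dd,\Sigma\dd)=0$, so $w_\zeta\in\mathcal W$.

The $w_\zeta$ span the homogeneous polynomials of degree $l$. Otherwise $Q(\partial_z)|z|^{-\alpha}=0$ on $\R^p\setminus\{0\}$ for a nonzero homogeneous polynomial $Q$ of degree $l$. Differentiation gives
\[
Q(\partial_z)|z|^{-\alpha}=|z|^{-\alpha-2l}\{a_lQ(z)+|z|^2\tilde Q(z)\},
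\]
where $a_l\ne0$ and $\tilde Q$ is a polynomial. So $Q=|z|^2Q'$ for a polynomial $Q'$. The Laplacian of $|z|^{-\alpha}$ is $\alpha(\alpha+2-p)|z|^{-\alpha-2}$, so $Q'(\partial_z)|z|^{-\alpha-2}=0$. Repeating the argument, $Q$ is divisible by every power of $|z|^2$, which is impossible. This completes the induction.

\emph{Step 3: conclusion.} For $H\in\cN$, the gradient at $(\dd,\Sigma\dd)$ decays exponentially and is orthogonal to all polynomials. Its Fourier series is analytic with all derivatives zero at the origin, so the gradient is zero. Thus $\mathcal W=\mathcal X$.

Let $H$ be the difference of the functions $H_i$ of two models with the same observed law. As in A.1, $H\in\cN$. Hence all derivatives of $t\mapsto H(\dd,\Sigma\dd+t\Sigma_{\cdot a})$ vanish at $0$. This function is entire, by the Gaussian shift formula
\[
E\mu_i(\dd,x+t\Sigma_{\cdot a}+G)=E\big[\mu_i(\dd,x+G)\,e^{tG_a-t^2\Sigma_{aa}/2}\big].
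\]
It therefore vanishes at $t=1$, and \eqref{target} finishes the proof. \qed

\subsection*{A.3 Proof of Theorem 3}

Now $H(\dd,x)=E\mu(\dd,x+G_i)$. Put $\bar v=\sup_i\sum_kv_{ik}<\infty$. The $j$th Hermite polynomial has Gaussian $L^2$ norm $\sqrt{j!}$, so in $\cM_\infty$
\begin{equation}\label{der}
|\partial_x^jH|\le\sqrt{j!},\qquad
|\partial_x^jH(\dd,x)-\partial_x^jH(\dd',x)|\le\sqrt{j!}\,\gamma^s
\end{equation}
whenever $\dd$ and $\dd'$ agree on $N(i,s)$. In $\cM_K$ the same bounds hold up to a constant on bounded sets of $x$, and $\partial_x^{K+1}H=0$. We will also use
\begin{equation}\label{tail}
\sum_{k\notin N(i,s)}v_{ik}\le C(1+s)^p\rho^s .
\end{equation}

\emph{Part (a).} Take $\phi_i=A(u-r_i(\dd))$ for $\cM_K$ and $\phi_i=A\sin\{(u-r_i(\dd))/\bar v\}$ for $\cM_\infty$. By \eqref{tail}, these belong to their classes for a small constant $A>0$. They give $F_i=0$ and $H_i(\dd,r_i(\dd)+\delta)\ge c$. Lemma \ref{two} applies.

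\emph{Part (b), upper bound.} In both cases $\kappa^KL\to\infty$, so $s_1>\dots>s_K>s_0$ for large $n$. Since $\rho=\gamma^{1-\kappa}$,
\[
\gamma^{s_j}\asymp\epsilon^{\kappa^{j-1}},\qquad h_j\asymp\epsilon^{\kappa^{j-1}-\kappa^j}.
\]
Set $F^{[0]}=F$ and $H^{[0]}=H$, and define
\[
F^{[j]}=\frac{\nabla_{k_j}F^{[j-1]}}{h_j},\qquad
H^{[j]}(\dd,x)=\frac{H^{[j-1]}(\dd,x+h_j)-H^{[j-1]}(\dd,x)}{h_j}.
\]
Then $H^{[j]}(\dd,x)=E\,\partial_x^jH(\dd,x+Z_j)$, so $H^{[j]}$ obeys the bounds in \eqref{der}.

Let $\Delta_j$ be the supremum of $|F^{[j]}(\dd)-H^{[j]}(\dd,r(\dd))|$ over vectors $\dd$ that vanish at $k_1,\dots,k_j$. Then $\Delta_0=0$. Comparing $\dd$ with $\dd+\e_{k_j}$ gives
\[
\Delta_j\le\frac{2\Delta_{j-1}+C\sqrt{(j-1)!}\,\gamma^{s_j}}{h_j},
\qquad\text{so}\qquad \Delta_j\le C^j\sqrt{j!}\,\epsilon^{\kappa^j}.
\]

The $s_j$ are distinct, so $0\le Z_j\le C\rho^{s_j}$ and $\sum_jZ_j\le C$. Apply Lemma \ref{gonch}(a) to $g(t)=H(\dd^\circ,r(\dd^\circ)+t)$ with nodes $Z_j$ and $x=\delta+T(\dd)$, and take expectations. Because $Z_j$ is independent of $Z_0,\dots,Z_{j-1}$, we obtain $|c_j(x)|\le C^j/j!$ and
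\[
\Big|H(\dd^\circ,r(\dd)+\delta)-\sum_{j=0}^Kc_j(x)H^{[j]}(\dd^\circ,r(\dd^\circ))\Big|\le\mathrm{Rem}_K .
\]
Here $\mathrm{Rem}_K=0$ for $\cM_K$ and $\mathrm{Rem}_K=C^K/\sqrt{K!}$ for $\cM_\infty$. Replacing $\dd^\circ$ by $\dd$ in the first term costs $C\gamma^{s_K}$. By \eqref{bias} and the bound on $\Delta_j$, the bias is at most $C\epsilon^{\kappa^K}+C\,\mathrm{Rem}_K$.

By overlap, the absolute values of the terms in \eqref{q} sum to at most $B=C^K\epsilon^{\kappa^K-1}$. Changing $d_k$ for $k\notin N(i,s_1)$ multiplies each term by a factor whose logarithm is at most $\sum_{l\in N(i,s_1)}|J_{kl}|$ in absolute value. Lemma \ref{var} applies, and
\[
E|\hat\tau-\bar\tau_n|\le C^KL^p\epsilon^{\kappa^K}+C\,\mathrm{Rem}_K .
\]
This proves the bound for fixed $K$. For $\cM_\infty$, the stated $K$ is asymptotic to $\log L/\log(1/\kappa)$. The first term is at most $\exp\{O(\log L)-(\log L)^2\}$. The second is $\exp\{-(1+o(1))K\log K/2\}$, which is the claimed rate.

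\emph{Part (b), lower bound.} Fix $\rho_1\in(\rho,1)$, and put
\[
\kappa_1=1-\frac{\log\rho_1}{\log\gamma},\qquad
\epsilon_j=\epsilon^{\kappa_1^j},\qquad
t_j=\Big\lceil\frac{\kappa_1^jL}{\log(1/\gamma)}\Big\rceil\qquad(0\le j\le K).
\]
Then $\rho_1^{t_j}\le\epsilon_j/\epsilon_{j+1}$ for $j<K$, and $\gamma^s\ge\epsilon_j$ for integers $s<t_j$. For $\cM_\infty$, take the largest $K$ with $\kappa_1^KL\ge K\log(1/\gamma)$. In both cases $t_K\ge K$ for large $n$.

Let $\psi$ be the function in Lemma \ref{deconv}, and let $r^{(s)}(\dd)=\sum_{k\in N(i,s)}v_{ik}d_k$. By \eqref{tail}, for $s\ge K$,
\begin{equation}\label{gap}
0\le\psi(r(\dd))-\psi(r^{(s)}(\dd))\le\zeta(s):=C\rho_1^s/K .
\end{equation}
Define nodes $z_j=\psi(r^{(t_j)}(\dd))$, so that $1\ge z_0\ge\dots\ge z_{K-1}\ge0$, and set
\[
P_{\dd}(y)=K!\,Q_K(y;z_0,\dots,z_{K-1}).
\]
By Lemma \ref{gonch}(a), $j!\,|Q_j(y;z_0,\dots,z_{j-1})|\le3^j$ for $|y|\le1$ and $j\le K$. We establish three further properties.

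(i) \emph{$P_{\dd}$ is small at the observed index.} Apply Lemma \ref{gonch}(b) with intervals of radius $\zeta(t_j)$ about $\psi(r(\dd))$. This gives
\[
|P_{\dd}(\psi(r(\dd)))|\le K!\prod_{j<K}2\zeta(t_j)\le C^K\epsilon/\epsilon_K .
\]

(ii) \emph{$P_{\dd}$ satisfies ANI.} If $\dd$ and $\dd'$ agree on $N(i,s)$, then
\[
\sup_{|y|\le1}|P_{\dd}(y)-P_{\dd'}(y)|\le C^K\gamma^s/\epsilon_K .
\]
For $s<t_K$ this follows from $|P_{\dd}|\le3^K$. For $s\ge t_0$ the two polynomials coincide. Otherwise let $h\le K-1$ be the last index with $t_h>s$. Only the nodes $z_0,\dots,z_h$ can differ from the nodes $z_j'$ of $\dd'$. Replace them in this order. By Lemma \ref{gonch}(c), step $j$ changes the polynomial by
\[
\pm K!\,Q_j(y;z_0',\dots,z_{j-1}')\,Q_{K-j}(z_j';z_j,\dots,z_{K-1}).
\]
By \eqref{gap}, the points $z_j',z_j,\dots,z_h$ are within $\zeta(s)$ of $\psi(r^{(s)}(\dd))$. For $l>h$, $z_l$ is within $\zeta(t_l)\ge\zeta(s)$ of the same point. Lemma \ref{gonch}(b) and $K!/j!\le K^{K-j}$ bound the change by
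\[
3^jK^{K-j}\{2\zeta(s)\}^{h-j+1}\prod_{h<l<K}2\zeta(t_l)\le C^K\rho_1^s\,\epsilon_{h+1}/\epsilon_K .
\]
Since $s<t_h$, we have $\epsilon_{h+1}=\epsilon_h^{\kappa_1}\le\gamma^{\kappa_1s}$. Thus $\rho_1^s\epsilon_{h+1}\le\gamma^s$. Summing over $j$ proves (ii).

(iii) \emph{$P_{\dd}$ is large at the counterfactual index.} If $d_a=0$, then $r(\dd)+\delta\le\bar v$ and $\psi(r(\dd)+\delta)\ge z_0+c/\sqrt K$. By Lemma \ref{gonch}(d), $P_{\dd}(\psi(r(\dd)+\delta))\ge c^KK^{-K/2}$.

Now set $H(\dd,x)=C_0^{-K}\epsilon_KP_{\dd}(\psi(x))$ with $C_0$ large. By (ii) and Lemma \ref{deconv}, $H$ arises from a mean function in the class whose norm tends to zero. By (i), $|F|\le\epsilon$. Lemma \ref{two} and (iii) give
\[
R_n\ge c^KK^{-K/2}\epsilon_K-C\epsilon .
\]
For fixed $K$, this is of order $n^{-\kappa_1^K/2}$. For $\cM_\infty$, we have $K\sim\log L/\log(1/\kappa_1)$ and $\epsilon_K=e^{-O(K)}$, so the bound is $\exp\{-(1+o(1))K\log K/2\}$. Letting $\rho_1\downarrow\rho$ completes the proof. \qed

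\subsection*{A.4 Proof of Theorem 4}

\emph{Upper bound.} Put $\sigma=s^{p/2-\alpha}$, so that $\sum_{k\in S}v_{ik}^2\asymp\sigma^2$. We have $K\sim L/\{(\alpha-p/2)\log L\}$. Hence $K\le|S|/4$ and $K\le\sigma^{-2}$ for large $n$.

Condition on $\D_{-S}$. Let $P_0,\dots,P_K$ be the monic orthogonal polynomials of $T=T(\D)$. Their zeros lie in $[0,\bar v]$. By Lemma \ref{monic}, for $t\in[0,2\bar v]$,
\[
\|\mathcal K(t,T)\|_2^2=\sum_{j=0}^K\frac{P_j(t)^2}{\|P_j(T)\|_2^2}\le\sum_{j=0}^K\frac{C^{j+1}}{j!\,\sigma^{2j}}\le B^2,
\qquad B:=\frac{C^K}{\sigma^K\sqrt{K!}} .
\]

Let $g(t)=H(\dd^\circ,r(\dd^\circ)+t)$. Since $\gamma^s\le\epsilon$, we have $|F(\D)-g(T)|\le\epsilon$ and $|H(\dd,r(\dd)+\delta)-g(\delta+T(\dd))|\le\epsilon$. Let $g_1$ be the remainder of the degree-$K$ Taylor expansion of $g$ at the conditional mean $\bar T$ of $T$. By \eqref{der} and Lemma \ref{dob},
\[
|g_1(t)|\le\frac{|t-\bar T|^{K+1}}{\sqrt{(K+1)!}},\qquad \|g_1(T)\|_2\le(C\sigma)^{K+1}.
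\]
The kernel reproduces the Taylor polynomial. The right side of \eqref{bias} is therefore at most
\[
C\{(1+B)\epsilon+B(C\sigma)^{K+1}+C^K/\sqrt{K!}\}\le C^K/\sqrt{K!},
\]
where we used $\epsilon\le\sigma^K$.

For the variance, note that $q_i$ is an average of functions $\mathcal K(t,T)$ with bounded multipliers $\omega$. Thus $\|q_i\|_2\le CB$. Change $d_k$ for some $k\notin N(i,As)$, and put $\varrho=\sum_{l\in N(i,As)}|J_{kl}|<4$. The conditional probabilities of $\D_S$ and the multipliers change by factors in $[e^{-2\varrho},e^{2\varrho}]$. Let $w$ and $w'$ be $\mathcal K(t,\cdot)$ before and after the change, and put $f=w'-w$. Writing $\langle\cdot,\cdot\rangle'$ for the new inner product,
\[
\langle f,f\rangle'=f(t)-\langle w,f\rangle'=\langle w,f\rangle-\langle w,f\rangle'\le C\varrho\|w\|_2\|f\|_2 .
\]
Hence $\|f\|_2\le C\varrho B$ and $\|\nabla_kq_i\|_2\le C\varrho B$. By Lemma \ref{var}, the standard deviation of $\hat\tau$ is at most $CL^pB\epsilon$. The risk is thus at most $L^pC^K/\sqrt{K!}=\epsilon^{1/(2\alpha-p)+o(1)}$.

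\emph{Lower bound.} For an integer $K$ to be chosen, let
\[
x_{\dd}=\sum_{k\in N(i,K)}v_{ik}d_k+\sum_{k\notin N(i,K)}v_{ik}ED_k,
\qquad H(\dd,x)=C_0^{-K}\gamma^K\{\psi(x)-\psi(x_{\dd})\}^K .
\]
This depends on $\dd$ only through $N(i,K)$. By Lemma \ref{deconv}, for large $C_0$ it arises from a mean function bounded by $\gamma^K/2$, which therefore belongs to $\cM_\infty$.

Since $\sum_{k\notin N(i,K)}v_{ik}^2\le CK^{p-2\alpha}$ and $|\psi'|\le C/\sqrt K$, Lemma \ref{dob} gives
\[
\|F(\D)\|_2\le\big(CK^{-1/2}\|r(\D)-x_{\D}\|_{2K}\big)^K\le(CK^{p/2-\alpha})^K .
\]
Choose the least $K$ for which the last expression is at most $\epsilon$. Then $K\log K\sim L/(\alpha-p/2)$. For large $K$, $|r(\dd)-x_{\dd}|\le\delta/2$. So whenever $d_a=0$,
\[
H(\dd,r(\dd)+\delta)\ge c^KK^{-K/2}=\epsilon^{1/(2\alpha-p)+o(1)} .
\]
Since $2\alpha-p>1$, this dominates $\epsilon$, and Lemma \ref{two} finishes the proof. \qed

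\section*{B Lemmas}

Part (a) of the first lemma is classical \citep{gon}. The remaining lemmas are stated under Assumption \ref{a4}.

\begin{lemma}\label{gonch}
(a) Let $A=|x-z_0|+\sum_l|z_l-z_{l+1}|$, summed over the nodes involved. Then $|Q_j(x;z_0,\dots,z_{j-1})|\le A^j/j!$. For smooth $g$,
\[
\Big|g(x)-\sum_{j=0}^Kg^{(j)}(z_j)Q_j(x;z_0,\dots,z_{j-1})\Big|\le\frac{A^{K+1}}{(K+1)!}\sup|g^{(K+1)}|,
\]
with the supremum over the convex hull of $x$ and the nodes.

(b) If $I_0\subset\dots\subset I_{j-1}$ are intervals with $x\in I_0$ and $z_l\in I_l$, then $|Q_j|\le\prod_l|I_l|$.

(c) Replacing $z_j$ by $z_j'$ subtracts $Q_j(x;z_0,\dots,z_{j-1})\,Q_{K-j}(z_j';z_j,\dots,z_{K-1})$ from $Q_K$.

(d) If $x\ge z_0\ge\dots\ge z_{K-1}$, then $Q_K\ge(x-z_0)^K/K!$.
\end{lemma}

\begin{proof}
$Q_j$ is the iterated integral $\int_{z_0}^x\int_{z_1}^{x_1}\cdots\int_{z_{j-1}}^{x_{j-1}}dx_j\cdots dx_1$. By repeated use of the fundamental theorem of calculus, the remainder in (a) is the corresponding $(K+1)$-fold integral of $g^{(K+1)}$. If $|f(t)|\le(|t-z'|+b)^q/q!$ with $b\ge0$, then
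\[
\Big|\int_z^xf\Big|\le\frac{(|x-z|+|z-z'|+b)^{q+1}}{(q+1)!}.
\]
Induction gives (a). In (b), the variable $x_{l+1}$ stays in $I_l$. In (c), the integral with lower limit $z_j$ decreases by the constant $Q_{K-j}(z_j';z_j,\dots,z_{K-1})$, and the outer $j$ integrals multiply this constant by $Q_j$. Part (d) follows by induction, since $t-z_1\ge t-z_0\ge0$ for $t\in[z_0,x]$.
\end{proof}

\begin{lemma}\label{dob}
For bounded measurable $f$, summable $(w_k)$ and $q\ge2$,
\[
\Var f(\D)\le C\sum_kE(\nabla_kf)^2,\qquad
\Big\|\sum_kw_k(D_k-ED_k)\Big\|_q\le C\sqrt q\,\Big(\sum_kw_k^2\Big)^{1/2}.
\]
The same bounds hold for the law of $\D_S$ given $\D_{-S}$, uniformly over finite $S$ and the conditioning values.
\end{lemma}

\begin{proof}
The logistic function is $1/4$-Lipschitz. Changing $d_l$ therefore moves the conditional law of $D_k$ by at most $|J_{kl}|/4$ in total variation. So the Dobrushin interdependence matrix has row and column sums uniformly below one, also after conditioning. Under this condition, the variance bound is the Poincar\'e inequality of \citet{wu}. Under the same condition, \citet{kulske} proves
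\[
P(|f-Ef|>t)\le2\exp\Big\{-ct^2\Big/\sum_k\|\nabla_kf\|_\infty^2\Big\},
\]
which gives the moment bound. The bounds for finite $S$ pass to $V$ by backward martingale convergence, because the Gibbs measure is unique and hence has a trivial tail.
\end{proof}

\begin{lemma}\label{var}
Let $s\ge\max(s_0,1)$ and $B\ge1$. Suppose that $\|q_i\|_2\le CB$ and that $\|\nabla_kq_i\|_2\le CB\sum_{l\in N(i,s)}|J_{kl}|$ for $k\notin N(i,s)$. Then $\Var\hat\tau\le CB^2s^{2p}/n$, uniformly over either class.
\end{lemma}

\begin{proof}
Let $w_i=(\mathbf 1_{\cE_i}-q_i)/P(\cE_i)$. The covariance condition gives $E\Var(\hat\tau\mid\D)\le CB^2/n$. By \eqref{der}, $|F_i|\le C$ and $|\nabla_kF_i|\le C(\gamma^{\ell(i,k)}+v_{ik})$. Overlap gives $\|\nabla_kf\|_2\le C\|f\|_2$ for any $f$. Hence $\|\nabla_k(w_iF_i)\|_2\le CB\,M_{ik}$, where
\[
M_{ik}=\mathbf 1\{k\in N(i,s)\}+\sum_{l\in N(i,s)}|J_{kl}|+\gamma^{\ell(i,k)}+v_{ik}.
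\]
All row and column sums of this array are $O(s^p)$. By Lemma \ref{dob},
\[
\Var E(\hat\tau\mid\D)\le\frac{CB^2}{n^2}\sum_k\Big(\sum_{i\in N_n}M_{ik}\Big)^2\le\frac{CB^2s^{2p}}n .\qedhere
\]
\end{proof}

\begin{lemma}\label{monic}
In the setting of rule \eqref{rule2}, let $\sigma=s^{p/2-\alpha}$. Every monic polynomial $P$ of degree $j\le|S|/4$ satisfies $E[P(T)^2\mid\D_{-S}]\ge c^{j+1}j!\,\sigma^{2j}$.
\end{lemma}

\begin{proof}
Condition on $\D_{-S}$. The matrix $\tilde J=J_{SS}+4I$ is positive definite. Since $y_k^2=y_k$, the law of $\D_S$ is proportional to $\exp(\tilde b^\top y+y^\top\tilde Jy/2)$ with bounded $\tilde b_k$. Draw an auxiliary vector $\Xi\mid\D_S\sim N(\tilde J\D_S,\tilde J)$. As in Example \ref{ex}, the $D_k$ are independent given $\Xi$, with log odds $\tilde b_k+\Xi_k$.

We have $E|\Xi_k|\le C$. By Markov's inequality, with probability at least $1/2$, at least half of the units in $S$ have $\Var(D_k\mid\Xi)\ge c$. The multilinear form of $P(T)$ has degree $j$, and its coefficient on $\prod_{k\in I}D_k$ for $|I|=j$ is $j!\prod_{k\in I}v_{ik}$. On the event just described, Bessel's inequality for the products of centered treatments gives
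\[
E[P(T)^2\mid\Xi]\ge(j!)^2\binom{\lceil|S|/2\rceil}{j}(cs^{-2\alpha})^j\ge j!\,\big(c\,|S|\,s^{-2\alpha}/4\big)^j .
\]
Since $|S|\ge s^p$, the claim follows.
\end{proof}

\begin{lemma}\label{deconv}
Let $\psi(x)=\sin\{x/(\bar v\sqrt K)\}$ for $\cM_\infty$, and $\psi(x)=x/(\bar v\sqrt K)$ for $\cM_K$. On $[0,\bar v]$, $\psi$ takes values in $[0,1]$ and $\psi'\asymp K^{-1/2}$. There is a linear map $P\mapsto\phi$ on polynomials of degree at most $K$ such that
\[
E\phi(x+G_i)=P(\psi(x)),\qquad \|\phi\|\le C^K\sup_{|y|\le1}|P(y)| .
\]
For $\cM_\infty$, $\|\phi\|$ is the supremum norm. For $\cM_K$, $\phi$ is a polynomial of degree at most $K$ and $\|\phi\|$ is its largest absolute coefficient.
\end{lemma}

\begin{proof}
For $\cM_K$, Gaussian convolution is a linear bijection of a fixed finite-dimensional space. For $\cM_\infty$, $P(\psi(x))$ is a trigonometric polynomial with frequencies $j/(\bar v\sqrt K)$, $|j|\le K$. Its coefficients are bounded by $\sup_{|y|\le1}|P(y)|$. To obtain $\phi$, multiply the $j$th coefficient by $\exp\{j^2/(2\bar v^2K)\}\le C^K$.
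\end{proof}

\begin{lemma}\label{two}
Let the mean functions $\phi_i$ satisfy the bounds that define $\cM$, with $\sup_{i,\dd}\|\phi_i(\dd,\cdot)\|$ below a sufficiently small constant. Suppose that the corresponding functions satisfy $\|F_i(\D)\|_2\le\epsilon$, and $H_i(\dd,r_i(\dd)+v_{ia})\ge t$ whenever $d_a=0$. Then $R_n(\cM)\ge t/4-C\epsilon$.
\end{lemma}

\begin{proof}
Let $G'$ be an independent copy of $G$, and let $\eta_i$ be standard normal variables, independent of each other and of everything else. Compare the models
\[
\Delta Y_i(\dd)=\phi_i(\dd,U_i)+\eta_i
\qquad\text{and}\qquad
\Delta Y_i(\dd)=\phi_i(\dd,r_i(\dd)+G_i')-F_i(\dd)+\eta_i .
\]
In the first, $\mu_i=\phi_i$, and \eqref{target} gives $\bar\tau_n\le C\epsilon-t$. In the second, $\mu_i=0$ and $\bar\tau_n=0$.

The inequality of \citet{gebelein} states that functions of two jointly Gaussian variables have absolute correlation at most that of the variables. With Assumption \ref{a4}(b), it shows that both conditional covariance matrices have norm at most $2$.

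Given $\D$ and a common value of $G$ and $G'$, the two outcome vectors are Gaussian with identity covariance. Their means differ by $(F_i(\D))_{i\in N_n}$. The Kullback--Leibler divergence between the data laws is thus at most $\sum_iEF_i(\D)^2/2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Le Cam's two-point bound gives a risk of at least one quarter of the difference between the targets.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Armstrong and Koles\'ar(2021)]{ak} Armstrong, T. B. and Koles\'ar, M. (2021). Sensitivity analysis using approximate moment condition models. \emph{Quantitative Economics} 12, 77--108.

\bibitem[Besag(1974)]{besag} Besag, J. (1974). Spatial interaction and the statistical analysis of lattice systems. \emph{J. R. Stat. Soc. B} 36, 192--236.

\bibitem[Bramoull\'e et~al.(2009)]{bdf} Bramoull\'e, Y., Djebbari, H. and Fortin, B. (2009). Identification of peer effects through social networks. \emph{J. Econometrics} 150, 41--55.

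\bibitem[Conley et~al.(2012)]{chr} Conley, T. G., Hansen, C. B. and Rossi, P. E. (2012). Plausibly exogenous. \emph{Rev. Econ. Stat.} 94, 260--272.

\bibitem[Cui et~al.(2024)]{cui} Cui, Y., Pu, H., Shi, X., Miao, W. and Tchetgen Tchetgen, E. (2024). Semiparametric proximal causal inference. \emph{J. Amer. Statist. Assoc.} 119, 1348--1359.

\bibitem[Demanet and Townsend(2019)]{dt} Demanet, L. and Townsend, A. (2019). Stable extrapolation of analytic functions. \emph{Found. Comput. Math.} 19, 297--331.

\bibitem[Egami and Tchetgen Tchetgen(2024)]{egami} Egami, N. and Tchetgen Tchetgen, E. J. (2024). Identification and estimation of causal peer effects using double negative controls for unmeasured network confounding. \emph{J. R. Stat. Soc. B} 86, 487--511.

\bibitem[Gebelein(1941)]{gebelein} Gebelein, H. (1941). Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. \emph{Z. Angew. Math. Mech.} 21, 364--379.

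\bibitem[Gontcharoff(1930)]{gon} Gontcharoff, W. (1930). Recherches sur les d\'eriv\'ees successives des fonctions analytiques. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.} 47, 1--78.

\bibitem[Guan et~al.(2023)]{guan} Guan, Y., Page, G. L., Reich, B. J., Ventrucci, M. and Yang, S. (2023). Spectral adjustment for spatial confounding. \emph{Biometrika} 110, 699--719.

\bibitem[Huang(2026)]{huang} Huang, X. (2026). The spatial confounding endgame: Resolution, roughness, and the limits of effect estimation. arXiv:2611.38577.

\bibitem[Khot et~al.(2025)]{khot} Khot, A., Oprescu, M., Schr\"oder, M., Kagawa, A. and Luo, X. (2025). Spatial deconfounder: Interference-aware deconfounding for spatial causal inference. arXiv:2510.08762.

\bibitem[K\"ulske(2003)]{kulske} K\"ulske, C. (2003). Concentration inequalities for functions of Gibbs fields with application to diffraction and random Gibbs measures. \emph{Comm. Math. Phys.} 239, 29--51.

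\bibitem[Leung(2022)]{leung} Leung, M. P. (2022). Causal inference under approximate neighborhood interference. \emph{Econometrica} 90, 267--293.

\bibitem[Leung and Loupos(2022)]{ll} Leung, M. P. and Loupos, P. (2022). Graph neural networks for causal inference under network confounding. arXiv:2211.07823.

\bibitem[Miao et~al.(2018)]{miao} Miao, W., Geng, Z. and Tchetgen Tchetgen, E. J. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. \emph{Biometrika} 105, 987--993.

\bibitem[Miao et~al.(2023)]{mhoz} Miao, W., Hu, W., Ogburn, E. L. and Zhou, X.-H. (2023). Identifying effects of multiple treatments in the presence of unmeasured confounding. \emph{J. Amer. Statist. Assoc.} 118, 1953--1967.

\bibitem[Newey and Powell(2003)]{np} Newey, W. K. and Powell, J. L. (2003). Instrumental variable estimation of nonparametric models. \emph{Econometrica} 71, 1565--1578.

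\bibitem[Papadogeorgou and Samanta(2023)]{ps} Papadogeorgou, G. and Samanta, S. (2023). Spatial causal inference in the presence of unmeasured confounding and interference. arXiv:2303.08218.

\bibitem[Rosenbaum(1987)]{rosenbaum} Rosenbaum, P. R. (1987). Sensitivity analysis for certain permutation inferences in matched observational studies. \emph{Biometrika} 74, 13--26.

\bibitem[Schnell and Papadogeorgou(2020)]{schnell} Schnell, P. M. and Papadogeorgou, G. (2020). Mitigating unobserved spatial confounding when estimating the effect of supermarket access on cardiovascular disease deaths. \emph{Ann. Appl. Stat.} 14, 2069--2095.

\bibitem[Tang et~al.(2026)]{tang} Tang, T., Li, X. and Li, B. (2026). Identifiability of treatment effects with unobserved spatially varying confounders. arXiv:2602.23291.

\bibitem[van der Laan et~al.(2025)]{vdl} van der Laan, L., Kallus, N. and Bibaut, A. (2025). Nonparametric instrumental variable inference with many weak instruments. arXiv:2505.07729.

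\bibitem[Wu(2006)]{wu} Wu, L. (2006). Poincar\'e and transportation inequalities for Gibbs measures under the Dobrushin uniqueness condition. \emph{Ann. Probab.} 34, 1960--1989.

\bibitem[Zhang et~al.(2026)]{zfw} Zhang, Z., Fu, L. and Wang, D. (2026). Difference-in-differences using double negative controls and graph neural networks for unmeasured network confounding. arXiv:2601.00603.

\end{thebibliography}
\end{document}
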